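# Optimal Model Size for Auto-bidding based on Traffic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The auto-bidding algorithm BiCB replaces detailed traffic logs by a small model that predicts total cost and clicks. We determine how small any traffic model can be. The model is built before the campaign's budget and cost-per-click (CPC) bounds are known. The bidder acts in $T$ control periods and must keep both value loss and constraint violation below $\varepsilon$. We assume fluid traffic with density bounded above and below, an interior optimal bid, and unrestricted computation.

For $T\ge2$ the optimal size is $\Theta(\varepsilon^{-2/3}+\log(1/\varepsilon)/(\varepsilon T))$ bits. The lower bound holds for randomized bidders that see all past traffic. If the bidder deterministically uses one affine bid formula per period, varying continuously with the campaign and the feedback, the optimal size is $\Theta(\varepsilon^{-2/3}+(\varepsilon T)^{-4/3})$. A blockwise version of BiCB attains this size. It is therefore optimal when $T=\Omega(\varepsilon^{-1/2})$, and a discontinuous bidder beats it when $2\le T=o(\varepsilon^{-1/2})$. We also give tight bounds for any fixed number $d\ge3$ of constrained totals, where this gap disappears.

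**Keywords:** Auto-bidding, Traffic Prediction, Space Lower Bounds, Re-solving

## 1 Introduction

An advertising campaign maximizes conversions subject to a budget and bounds on its CPC. If the traffic of the whole day were known, one bid formula $\alpha\cdot\text{value}+\beta$ would be optimal under a mild condition. The difficulty is that $\alpha$ and $\beta$ depend on traffic that has not yet arrived.

Existing systems store their knowledge of this traffic in different ways. Linear programming methods keep a sample of impressions, and sequence models keep network weights. Yang, Luo, Jin and Zhu [1] proposed Binary Constrained Bidding (BiCB), which keeps only a predictor of total cost and clicks as functions of the dual variables. Every ten seconds, BiCB looks for dual variables that, held constant for the rest of the day, make the predicted totals satisfy complementary slackness.

This paper asks how much lighter such a system can be made. We let the model builder know the future exactly, which is the "time machine" of [1], and count the bits it must pass to the bidder. For a single known campaign, $O(\log(1/\varepsilon))$ bits describe a good enough formula. But the predictor in [1] describes traffic, and it is meant to serve whatever budget the advertiser sets. We likewise require one model to serve all campaigns.

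The answer has two terms. The early bids must be roughly right, since feedback cannot undo a bad purchase. The last bid must be very accurate, since no feedback follows it. The second term can be reduced by giving up constant dual variables. The model describes the last period precisely only near a sparse set of bids, and the bidder deliberately deviates beforehand so that one of those bids becomes the right one.

Under the assumptions of Section 2, our contributions are: 1) a lower bound on model size for all bidding methods, tight up to constants for every $T\ge2$; 2) a tight bound for continuous methods, attained by blockwise BiCB; 3) a steering algorithm that beats every continuous method under budget and CPC constraints when control is infrequent; 4) a proof that blockwise BiCB is optimal for every $T\ge2$ once a third total is constrained.

## 2 Formulation and Dual Analysis

Fix $d\ge2$ and put $\gamma=d/(d+1)$. The setting of [1] is $d=2$. Constants hidden in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ depend only on $d$. The norm $|\cdot|$ is Euclidean, and all maps are measurable.

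**Traffic.** We use a fluid model, as in the appendix of [1]. An impression is a point $(w,v)$ of $R=W\times[0,3]$, where $W=[1,2]^{d-1}$. A click on it has value $v$ and adds
$$a(w)=(w_1,\dots,w_{d-1},1)$$
to the campaign's totals. Here $w_1$ is the price, the last coordinate counts clicks, and any other coordinates are further performance indicators.

Let $\mathcal F$ be the set of functions $f:R\to[\frac12,\frac32]$. A *day* is a sequence $f_1,\dots,f_T\in\mathcal F$, with average $\bar f$. The click-weighted density in period $t$ is $f_t/T$. Allocations $x_t:R\to[0,1]$ produce the totals and value
$$y=\frac1T\sum_t\int_R a\,x_tf_t,\qquad V=\frac1T\sum_t\int_R v\,x_tf_t .$$

**Campaigns.** A campaign has a budget $B>0$ and bounds $\frac12\le C_l^i\le C_u^i\le2$ for $2\le i\le d$. We identify it with the polytope
$$P=\{y:\ 0\le y_1\le B,\ \ C_l^iy_i\le y_1\le C_u^iy_i\ \text{ for }2\le i\le d\}.$$
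OPT is the largest value of allocations with $y\in P$.

**Bid formulas.** For $\theta\in\mathbb R^d$, let $h_\theta=\mathbf 1\{v\ge\theta\cdot a(w)\}$. When $\theta_1>0$, this is the set won by bidding $(v-\sum_{i\ge2}\theta_ia_i)/\theta_1$. In the notation of [1], $\theta_1=(p+q_u-q_l)/C_u$ and $\theta_2=(C_lq_l-C_uq_u)/C_u$. Define
$$\Phi_f(\theta)=\int a\,h_\theta f,\qquad g_f(\theta)=\int(v-\theta\cdot a)_+f,\qquad D_f(x,\theta)=\int(v-\theta\cdot a)(h_\theta-x)f\ \ge0 .$$
For $d=2$, $\Phi_f$ is the cost and click function that BiCB predicts.

Put $\lambda=1/(16d)$, and let
$$\mathcal B=e_1+[-4\lambda,4\lambda]^d,\qquad \mathcal B_0=e_1+[-3\lambda,3\lambda]^d .$$
For $\theta\in\mathcal B$ we have $\theta\cdot a(w)\in[\frac12,\frac52]$.

We say that $\theta$ *solves* $(f,P)$ if $\Phi_f(\theta)$ lies in $P$ and maximizes $\theta\cdot y$ over $P$. This is complementary slackness. A campaign is *regular* for a day if some $\theta^*\in\mathcal B_0$ solves $(\bar f,P)$. Its budget then binds, while each ratio bound may be binding or slack.

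By the definitions, $\int vxf=g_f(\theta)+\theta\cdot\int axf-D_f(x,\theta)$. So $h_{\theta^*}$ is optimal for a regular campaign. With $y^*=\Phi_{\bar f}(\theta^*)$, any allocations satisfy
$$\mathrm{OPT}-V=\theta^*\cdot(y^*-y)+\frac1T\sum_tD_{f_t}(x_t,\theta^*).\tag{1}$$

**Schemes.** An *$s$-bit scheme* has two parts.

- The *encoder* sees the whole day, but not the campaign. It outputs a model $m\in\{0,1\}^s$.
- The *controller* chooses $x_t$ from $m$, the campaign, and the past densities $f_1,\dots,f_{t-1}$.

Both parts know $\varepsilon$ and $T$, share a random seed, and have unlimited computing power. A run *succeeds* if $\operatorname{dist}(y,P)\le\varepsilon$ and $V\ge\mathrm{OPT}-\varepsilon$. A scheme is *$\varepsilon$-accurate* if it succeeds with probability at least $2/3$ for each day and each campaign regular for that day.

Such a controller is more powerful than a real bidder, since $x_t$ may depend on the price in any way. We also consider two restricted classes.

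- A *formula scheme* is deterministic, plays $x_t=h_{\theta_t}$, and sees past traffic only through its own totals in earlier periods.
- A *continuous scheme* is a formula scheme in which, for each fixed $m$, every $\theta_t$ is continuous in the campaign parameters and those totals. The encoder need not be continuous.

Two elementary lemmas are proved in Appendix A.

**Lemma 1.** *There is $\mu=\mu(d)>0$ such that the following hold for $f\in\mathcal F$, $\theta,\theta'\in\mathcal B$ and every allocation $x$.*

*(a) $\nabla g_f=-\Phi_f$, the function $g_f$ is $\mu$-strongly convex on $\mathcal B$, and $|\Phi_f(\theta)-\Phi_f(\theta')|\asymp|\theta-\theta'|$.*

*(b) $\|x-h_\theta\|_2^2\le\|x-h_\theta\|_1\lesssim\sqrt{D_f(x,\theta)}$, and $\|h_\theta-h_{\theta'}\|_1\lesssim|\theta-\theta'|$.*

*(c) $D_f(h_{\theta'},\theta)\asymp|\theta-\theta'|^2$. If $\theta\in\mathcal B_0$, then $D_f(h_\vartheta,\theta)\gtrsim\min(|\vartheta-\theta|,\lambda)^2$ for all $\vartheta\in\mathbb R^d$.*

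Write $\sigma_P(\theta)=\max_{y\in P}\theta\cdot y$.

**Lemma 2.** *Let $f\in\mathcal F$ and $\theta\in\mathcal B$, and let $y$ maximize $\theta\cdot y$ over a compact convex set $P$. Put $e=|\Phi_f(\theta)-y|$. If $2e/\mu<\operatorname{dist}(\theta,\partial\mathcal B)$, then the minimizer $\theta'$ of $g_f+\sigma_P$ on $\mathcal B$ solves $(f,P)$, and $|\theta'-\theta|\le2e/\mu$. In particular, $P=\{y\}$ gives $\Phi_f(\theta')=y$.*

## 3 Solution based on Compressed Traffic

Our algorithms store surrogate densities from a fixed codebook. The lemmas of this section are proved in Appendix C.

**Lemma 3.** *For $0<\eta\le1$ there is a subset of $\mathcal F$ with $2^{O(\eta^{-2\gamma})}$ elements that contains, for each $f\in\mathcal F$, some $\hat f$ with $\sup_{\mathcal B}|\Phi_f-\Phi_{\hat f}|\le\eta$.*

We call $\hat f$ a *surrogate of accuracy $\eta$*. Set
$$\tau=\frac{\lceil\sqrt\varepsilon\,T\rceil}{T},\qquad\delta=\frac\varepsilon\tau,\qquad u_j=\min(1,2^j\tau),\qquad\eta_j=\sqrt\varepsilon\,u_j^{-1/4}.$$
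Let $J\ge0$ be the least index with $u_J=1$, and put $u_{-1}=0$. We split the day into blocks $J,J-1,\dots,0$, in that order. Block $j$ starts when a fraction $u_j$ of the day remains, and has length $\ell_j=u_j-u_{j-1}$. Let $F_j$ be its average density and $Y_j$ the totals accumulated before it. For a surrogate $\hat F_j$, write $\Phi^j=\Phi_{F_j}$ and $\hat\Phi^j=\Phi_{\hat F_j}$.

> **Algorithm 1: Blockwise BiCB**
>
> *Model.* A surrogate $\hat F_j$ of accuracy $\eta_j$ for each $j\ge1$, and $\hat F_0$ of accuracy $\delta$.
>
> *Control.* At the start of block $j$, compute
> $$\theta^j=\arg\min_{\theta\in\mathcal B}\Big[\sum_{i\le j}\ell_i\,g_{\hat F_i}(\theta)+\sigma_P(\theta)-\theta\cdot Y_j\Big],\qquad \hat y^j=Y_j+\sum_{i\le j}\ell_i\hat\Phi^i(\theta^j).$$
> Bid $\theta^j$ throughout the block.

Here $\hat y^j$ is the predicted whole-day total, and the minimization enforces complementary slackness for it. This is the rule of [1], solved exactly at $O(\log(1/\varepsilon))$ times.

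The expensive item is $\hat F_0$, which is accurate for every possible last bid. For $d=2$ we can store less. Tile $\mathcal B$ by equal squares $Q$ with side between $\sqrt\delta$ and $2\sqrt\delta$, and put $\rho=4\delta^{3/4}/\mu$.

**Lemma 4.** *Let $d=2$ and let $\delta$ be sufficiently small. With $O(\delta^{-1}\log(1/\delta))$ bits in total, one can encode, for every tile $Q$, a closed square $S_Q\subset Q$ of side $\rho$ and a map $\Psi_Q$ with $\sup_{S_Q}|\Psi_Q-\Phi^0|\le\delta$.*

The squares $S_Q$ cover only an $O(\sqrt\delta)$ fraction of $\mathcal B$. Block 1 is used to land in one of them. For $T\ge2$ and $\varepsilon\le1/16$ we have $2\tau\le1$, so $\ell_1=\ell_0=\tau$.

> **Algorithm 2: Steering** ($d=2$, $T\ge2$)
>
> *Model.* Surrogates of accuracy $\eta_j$ for $j\ge2$, surrogates of accuracy $\delta^{3/4}/2$ for $j=0,1$, and the table of Lemma 4.
>
> *Control.*
> 1. Run the control of Algorithm 1 until it has computed $\theta^1$ and $\hat y^1$.
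> 2. Let $Q$ be a tile containing $\theta^1$, and let $z$ be the center of $S_Q$.
> 3. In block 1, bid $\vartheta^1\in\mathcal B$ with $Y_1+\tau\hat\Phi^1(\vartheta^1)+\tau\Psi_Q(z)=\hat y^1$.
> 4. In block 0, bid any $\vartheta^0\in S_Q$ with $|\Psi_Q(\vartheta^0)-(\hat y^1-Y_0)/\tau|\le\delta$.

Both bids exist for regular campaigns. Steering moves the bid by $O(\sqrt\delta)$ for a fraction $2\tau$ of the day. By (1), its cost is of order $\tau\delta=\varepsilon$.

## 4 Theoretical Analysis

In both theorems, $d\ge2$ is fixed and $\varepsilon\le\varepsilon_0(d)$. Days and regular campaigns are as in Section 2, and the constants do not depend on $T$.

**Theorem 1.** *For $T\ge2$, the smallest size of an $\varepsilon$-accurate scheme is*
$$\Theta\Big(\varepsilon^{-2/3}+\frac{\log(1/\varepsilon)}{\varepsilon T}\Big)\quad\text{if }d=2,\qquad\qquad\Theta\Big(\varepsilon^{-\frac d{d+1}}+(\varepsilon T)^{-\frac{2d}{d+1}}\Big)\quad\text{if }d\ge3 .$$
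*It is attained by a formula scheme: Algorithm 2 for $d=2$, and Algorithm 1 for $d\ge3$.*

**Theorem 2.** *For $T\ge1$, the smallest size of an $\varepsilon$-accurate continuous scheme is*
$$\Theta\Big(\varepsilon^{-\frac d{d+1}}+(\varepsilon T)^{-\frac{2d}{d+1}}\Big).$$
*It is attained by Algorithm 1. For $T=1$ the lower bound holds for every formula scheme.*

The algorithms are run with $\varepsilon$ divided by a constant. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

As an example, the sizes under a budget and CPC bounds are as follows.

| Control periods | Blockwise BiCB (best continuous scheme) | Best scheme |
|---|---|---|
| $T=2$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $T\asymp\varepsilon^{-1/3}$ | $\varepsilon^{-8/9}$ | $\varepsilon^{-2/3}\log(1/\varepsilon)$ |
| $T\ge\varepsilon^{-1/2}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |

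The case $d=2$ is special because two scales compete. At accuracy $\delta$, the function $\Phi_f$ holds new information at bids spaced $\delta^{2/(d+1)}$ apart. A controller can afford to move its bid by $\sqrt\delta$. Steering skips information only when the second distance is the larger one, which means $d<3$.

## 5 Discussion

**Auto-bidding.** Yang et al. [1] analyze the rounding error of the bid formula and the convergence of the dual search, given exact cost and click functions. They do not bound the size of the predictor. Yang, Zuo and Kim [2] bound the constraint violation of receding-horizon bidding in terms of prediction error. Compact allocation plans [3] and advice for AdWords [4] compress the future for given constraints, whereas our model must serve all campaigns. Halving schedules for re-solving go back to Jasin and Kumar [5]; see [6] for later work. We know of no earlier tight trade-off between model size and control frequency.

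**Geometric summaries.** The exponent $2d/(d+1)$ is familiar as the optimal size exponent of samples that approximate all halfspace counts [7, 8]. Li, Lin and Woodruff [9] show that evaluating hinge sums such as $g_f$ on arbitrary point sets takes space $\tilde\Theta(\varepsilon^{-2d/(d+3)})$, which is $\varepsilon^{-4/5}$ for $d=2$. These results concern answering prescribed queries. They do not give lower bounds for a bidder, who chooses its own allocations and receives feedback. Indeed, for $d=2$ our optimal size is below $\varepsilon^{-4/3}$ for every $T\ge2$, and lies on either side of $\varepsilon^{-4/5}$ depending on $T$.

**Borrowed tools.** Lemma 3 combines the standard Sobolev smoothing of the Radon transform [10] with the entropy theorem of Birman and Solomjak [11]. The spacing $\sqrt\delta$ is the one used to approximate convex bodies [12]. Lemma 6 uses the Fourier method of discrepancy theory [13], and Lemma 7 uses Ball's cube slicing theorem [14].

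**Limitations.** The upper bounds need the density and regularity assumptions, use exact feedback, and make no claim about running time. The lower bounds carry over to any larger class of days or campaigns. Theorem 2 covers deterministic PID rules and neural policies that set the bid formula continuously from the observed totals. The deployed BiCB uses boosted trees and need not be continuous, so for $T\ge2$ only the lower bound of Theorem 1 is guaranteed to cover it.

## 6 Conclusion

For bounded fluid traffic and regular campaigns, we have determined the number of bits that traffic prediction must supply to a bidder. With frequent control, no method improves on blockwise BiCB by more than a constant factor. The same holds for every $T\ge2$ when at least three totals are constrained. With only a budget and CPC bounds, and infrequent control, a polynomially smaller model suffices, but no continuous scheme can achieve it.

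# APPENDIX

## A Proof for Lemmas 1 and 2

**Lemma 1.** (a) Differentiating under the integral gives $\nabla g_f=-\Phi_f$. Moreover,
$$\Phi_f(\theta)-\Phi_f(\theta')=\int_Wa\int_{\theta\cdot a}^{\theta'\cdot a}f\,dv\,dw=\Big(\int_Waa^{\mathsf T}\tilde f(w)\,dw\Big)(\theta'-\theta),$$
where $\tilde f(w)\in[\frac12,\frac32]$ is an average of $f(w,\cdot)$. The claims follow because $\int_Waa^{\mathsf T}$ is positive definite.

(b) The first inequality holds because $|x-h_\theta|\le1$. The integrand of $D_f$ equals $|v-\theta\cdot a|\,|x-h_\theta|f$. Splitting at $|v-\theta\cdot a|=u$ gives $\|x-h_\theta\|_1\le2u+2D_f/u$, and we optimize $u$. Also $\|h_\theta-h_{\theta'}\|_1=\int_W|(\theta-\theta')\cdot a|$.

(c) Integrating in $v$ gives $D_f(h_{\theta'},\theta)\asymp\int_W((\theta-\theta')\cdot a)^2$. For the second claim, $D_f(h_\vartheta,\theta)$ is nondecreasing along rays from $\theta$, and $\mathcal B$ contains the ball of radius $\lambda$ about $\theta$. ∎

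**Lemma 2.** Let $G=g_f+\sigma_P$. Since $y$ is a subgradient of $\sigma_P$ at $\theta$,
$$0\ge G(\theta')-G(\theta)\ge-e|\theta'-\theta|+\tfrac\mu2|\theta'-\theta|^2 .$$
So $|\theta'-\theta|\le2e/\mu$, and $\theta'$ is interior. Optimality gives $\Phi_f(\theta')\in\partial\sigma_P(\theta')$, which is the set of maximizers of $\theta'\cdot y$ over $P$. ∎

## B Proof for the Lower Bounds

### B.1 Test campaigns

Put $\theta^\circ=e_1+2\lambda(1,\dots,1)$. For a vector $y^*=\Phi_f(\theta)$ with $f\in\mathcal F$ and $\theta\in\mathcal B$, let $P(y^*)$ be the campaign with
$$B=y_1^*,\qquad C_l^i=y_1^*/y_i^*\in[\tfrac12,2],\qquad C_u^i=2 .$$

**Lemma 5.** *Suppose $\Phi_{\bar f}(\theta^*)=y^*$ and $|\theta^*-\theta^\circ|\le\lambda$. Then $P(y^*)$ is regular, and every successful run on it satisfies*
$$|y-y^*|\lesssim\varepsilon,\qquad\frac1T\sum_tD_{f_t}(x_t,\theta^*)\lesssim\varepsilon .$$

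*Proof.* We have $\theta^*\in\mathcal B_0$, and all its coordinates are at least $\lambda$. The set $P(y^*)$ contains $y^*$, and each $y'\in P(y^*)$ satisfies $y'\le y^*$ coordinatewise. Hence
$$\theta^*\cdot(y^*-y')\gtrsim|y^*-y'|\qquad\text{for all }y'\in P(y^*).\tag{2}$$
In particular the campaign is regular. Choose $y'\in P(y^*)$ within $\varepsilon$ of $y$. By (1),
$$\theta^*\cdot(y^*-y')+\frac1T\sum_tD_{f_t}(x_t,\theta^*)\le(1+|\theta^*|)\varepsilon .$$
Both claims now follow from (2). ∎

### B.2 A counting lemma

Let $r$ be the reciprocal of a large integer. The *test bids* are
$$\Gamma=\{\theta\in\theta^\circ+r\mathbb Z^d:\ |\theta-\theta^\circ|\le\lambda/4\},\qquad N=|\Gamma|\asymp r^{-d},\quad N\ge16 .$$

**Lemma 6.** *If $z\in\mathbb R^\Gamma$ has zero sum, then $\|\sum_\theta z_\theta h_\theta\|_2^2\ge c_0r|z|^2$, where $c_0=1/(4\pi^23^{d+1})$.*

*Proof.* For fixed $w$, the function $\sum_\theta z_\theta h_\theta(w,\cdot)$ vanishes outside $[\frac12,\frac52]$. Its derivative has a point mass $z_\theta$ at each $\theta\cdot a(w)$. Put $Z(\zeta)=\sum_\theta z_\theta e^{-i\theta\cdot\zeta}$. By Plancherel's theorem in $v$,
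$$\Big\|\sum_\theta z_\theta h_\theta\Big\|_2^2=\frac1{2\pi}\int_W\int_{\mathbb R}\frac{|Z(\omega a(w))|^2}{\omega^2}\,d\omega\,dw .$$
Substitute $\zeta=\omega a(w)$, so that $\zeta_d=\omega$ and $d\zeta=|\omega|^{d-1}dw\,d\omega$. With $\Lambda=2\pi/r$, the range of $\zeta$ contains the cube $[3\Lambda,4\Lambda]^{d-1}\times[2\Lambda,3\Lambda]$. The exponentials in $Z$ are orthogonal on this cube. So the right side is at least $(2\pi)^{-1}(3\Lambda)^{-d-1}\Lambda^d|z|^2=c_0r|z|^2$. ∎

Put $c_1=c_0/64$. Let $\kappa$ be the reciprocal of a sufficiently large integer, depending only on $d$. Wherever $\kappa$ is displayed in an estimate, the hidden constant does not depend on it.

Tile $R$ by cubes $I$ of side $\kappa r$, called *cells*. Define the random density
$$f=1+\kappa\sum_I\xi_I\mathbf 1_I,\qquad\xi_I\text{ independent and uniform on }[-\tfrac12,\tfrac12].\tag{3}$$

The next lemma shows that predicting clicks is expensive even when the controller may perturb each test allocation as it likes.

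**Lemma 7.** *Let $m=m(f)\in\{0,1\}^s$. Fix allocations $x_{m,\theta}$ and numbers $b_{m,\theta}$ for all $m$ and all $\theta\in\Gamma$. Suppose that, with probability at least $1/2$ over $f$ and an independent uniform $\theta\in\Gamma$,*
$$\|x_{m,\theta}-h_\theta\|_2^2\le c_1r\qquad\text{and}\qquad|\langle f,x_{m,\theta}\rangle-b_{m,\theta}|\le\Delta .\tag{4}$$
*If $r^{(d+1)/2}/\Delta$ exceeds a sufficiently large constant, then $s\gtrsim r^{-d}\log(r^{(d+1)/2}/\Delta)$.*

*Proof.* With probability at least $1/3$ over $f$, condition (4) holds for at least $N/4$ test bids. So we can fix a string $m$ and a set $A\subset\Gamma$ with $|A|\ge N/4$ such that the event
$$\mathcal G=\{m(f)=m,\text{ and (4) holds for all }\theta\in A\}$$
has probability at least $2^{-s-N}/3$.

*Step 1: the allocations span many directions.* Let $\Pi$ be the orthogonal projection onto functions constant on cells. The boundary of $h_\theta$ meets $O((\kappa r)^{1-d})$ cells, so $\|\Pi h_\theta-h_\theta\|_2^2\lesssim\kappa r$. For small $\kappa$ this is at most $c_1r$. Hence $\|\Pi x_{m,\theta}-h_\theta\|_2^2\le4c_1r$ for $\theta\in A$.

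Define linear maps on $\mathbb R^A$ by $Hz=\sum z_\theta h_\theta$ and $Uz=\sum z_\theta\Pi x_{m,\theta}$. The squared singular values of $U-H$ sum to at most $4c_1r|A|$. So at most $|A|/4$ singular values exceed $\frac12\sqrt{c_0r}$.

Let $X$ be the space of zero-sum vectors orthogonal to the corresponding right singular vectors. Its dimension $k$ is at least $\frac34|A|-1\ge N/8$. By Lemma 6,
$$\|Uz\|_2\ge\tfrac12\sqrt{c_0r}\,|z|\qquad(z\in X).$$

*Step 2: $\mathcal G$ is thin in these directions.* Let $f,f'\in\mathcal G$ and $z\in X$. Since $f-f'$ is constant on cells, (4) gives
$$|\langle f-f',Uz\rangle|\le2\Delta\sqrt N\,|z|\lesssim\Delta\sqrt{N/r}\,\|Uz\|_2 .$$
The map $\xi\mapsto f-1$ is $\kappa(\kappa r)^{d/2}$ times an isometry onto the functions constant on cells. Therefore, on $\mathcal G$, the projection of $\xi$ onto a fixed $k$-dimensional subspace lies in a fixed ball of radius $O(\Delta\sqrt N\,r^{-(d+1)/2})$.

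*Step 3: volume.* Ball's theorem [14] states that every central section of the unit cube of codimension $k$ has volume at most $2^{k/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. So the projection of $\xi$ has density at most $2^{k/2}$.

A $k$-dimensional ball of radius $t$ has volume at most $(\sqrt{2\pi e/k}\;t)^k$. Since $N\le8k$, we obtain
$$2^{-s-N}/3\le\big(K\Delta r^{-(d+1)/2}\big)^k$$
for a constant $K$. The base is less than 1 and $k\ge N/8$, so
$$s\ge\frac N8\log_2\frac{r^{(d+1)/2}}{K\Delta}-N-2 .$$
This proves the lemma. ∎

In particular, if $r$ is a large constant multiple of $\Delta^{2/(d+1)}$, then $s\gtrsim\Delta^{-2\gamma}$. Below, $r$ is always rounded up to the reciprocal of an integer.

### B.3 Hard days

A hard day has density $1$ in its first $t_0$ periods and the density $f$ of (3) in all later periods. Thus $\bar f=1+\alpha(f-1)$, where $\alpha=1-t_0/T$.

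For $\theta\in\Gamma$, use the campaign $P(y^*)$ with $y^*=\Phi_1(\theta)$, the totals under the flat density. This campaign does not depend on $f$.

The quantity $|\Phi_{\bar f}(\theta)-y^*|$ is always $O(\kappa)$. By independence of the $\xi_I$, its second moment is $O(\kappa^2(\kappa r)^d)=O(\kappa^2r^2)$. For small $\kappa$, Lemma 2 gives a point $\theta^*$ with $\Phi_{\bar f}(\theta^*)=y^*$ and $|\theta^*-\theta|\le\lambda/4$. So Lemma 5 applies to every pair $(f,\theta)$. By Lemmas 2 and 1(b) and Chebyshev's inequality, again for small $\kappa$,
$$\|h_{\theta^*}-h_\theta\|_1\le c_1r/2\tag{5}$$
with probability at least $5/6$.

Fix a seed for which the scheme succeeds with probability at least $2/3$ over $(f,\theta)$. Call a pair *good* if the run succeeds and (5) holds. Good pairs have probability at least $1/2$.

The controller sees only flat traffic before choosing $x_1,\dots,x_{t_0+1}$, so these allocations depend only on $(m,\theta)$. To apply Lemma 7, it suffices to find $x$ and $b$ depending only on $(m,\theta)$ such that every good pair satisfies
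$$\|x-h_{\theta^*}\|_1\le c_1r/2,\qquad|\langle f,x\rangle-b|\le\Delta .\tag{6}$$

**(i) The early bids.** Let $T\ge2$ and $t_0=\lfloor T/2\rfloor$. Let $x$ be the average of $x_1,\dots,x_{t_0}$. Since $D_1(\cdot,\theta^*)$ is affine and $t_0\ge T/3$, Lemma 5 gives $D_1(x,\theta^*)\lesssim\varepsilon$. Hence $\|x-h_{\theta^*}\|_1\lesssim\sqrt\varepsilon$. Because $\langle\bar f,h_{\theta^*}\rangle=y_d^*$,
$$(1-\alpha)\langle1,x\rangle+\alpha\langle f,x\rangle=y_d^*+O(\sqrt\varepsilon).$$
As $\alpha\ge1/2$, condition (6) holds with $\Delta\asymp\sqrt\varepsilon$ and $r$ a large multiple of $\varepsilon^{1/(d+1)}$. Thus
$$s\gtrsim\varepsilon^{-\gamma}.$$

If $\varepsilon T>\sqrt\varepsilon$, this term dominates in both theorems and we are done. From now on assume $\varepsilon T\le\sqrt\varepsilon$, and take $t_0=T-1$. When $T=1$, the second term dominates, so (i) is not needed.

**(ii) The last bid of an arbitrary scheme.** Take $x=x_T$. Lemmas 5 and 1(b) give
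$$\|x_T-h_{\theta^*}\|_1\lesssim\sqrt{\varepsilon T},\qquad\Big|\langle f,x_T\rangle+\sum_{t<T}\langle1,x_t\rangle-Ty_d^*\Big|\lesssim\varepsilon T.\tag{7}$$
So (6) holds with $\Delta\asymp\varepsilon T$ whenever $r$ is at least a large multiple of $\sqrt{\varepsilon T}$.

- If $d=2$, take $r\asymp\sqrt{\varepsilon T}$. Then $r^{3/2}/\Delta\asymp(\varepsilon T)^{-1/4}\ge\varepsilon^{-1/8}$. Lemma 7 gives $s\gtrsim\log(1/\varepsilon)/(\varepsilon T)$.
- If $d\ge3$, take $r$ to be a large multiple of $(\varepsilon T)^{2/(d+1)}\ge\sqrt{\varepsilon T}$. Lemma 7 gives $s\gtrsim(\varepsilon T)^{-2\gamma}$.

This proves the lower bounds of Theorem 1.

**(iii) The last bid of a continuous scheme.** We show that some campaign forces the controller to play each test bid exactly.

Fix $\theta\in\Gamma$ and a model $m=m(f^0)$, where $f^0$ is an outcome of (3). Let $\bar f^0$ be the average density of its hard day. For $|\vartheta-\theta|\le\lambda/4$, let $\beta(\vartheta)$ be the last bid on the campaign $P(\Phi_{\bar f^0}(\vartheta))$.

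The map $\beta$ is continuous, because the controller, $\Phi_{\bar f^0}$ and $\Phi_1$ are continuous. Lemmas 5 and 1(c), applied to the day of $f^0$, give $|\beta(\vartheta)-\vartheta|\lesssim\sqrt{\varepsilon T}$. This is at most $\lambda/4$ for small $\varepsilon$. So
$$\vartheta\mapsto\theta+\vartheta-\beta(\vartheta)$$
maps the ball of radius $\lambda/4$ about $\theta$ into itself. By Brouwer's theorem it has a fixed point $\vartheta$, and then $\beta(\vartheta)=\theta$.

Put $y^*=\Phi_{\bar f^0}(\vartheta)$, and consider any outcome $f$ with $m(f)=m$. On $P(y^*)$, the controller makes the same bids for $f$ as for $f^0$, so $x_T=h_\theta$.

Since $|\Phi_{\bar f}(\vartheta)-y^*|\lesssim\kappa$, Lemma 2 gives $\theta^*$ with $\Phi_{\bar f}(\theta^*)=y^*$ and $|\theta^*-\vartheta|\le\lambda/4$. Hence $|\theta^*-\theta^\circ|\le\lambda$, and Lemma 5 yields the second estimate in (7).

Thus (4) holds for every pair $(f,\theta)$, with $x_{m,\theta}=h_\theta$ and $\Delta\asymp\varepsilon T$, however small $r$ is. Lemma 7 gives $s\gtrsim(\varepsilon T)^{-2\gamma}$.

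**(iv) Formula schemes with $T=1$.** Use the campaigns of (ii), and write $x_1=h_\vartheta$. For a good pair, Lemmas 5 and 1(c) give $\vartheta\in\mathcal B$ and $|\Phi_f(\vartheta)-\Phi_f(\theta^*)|\lesssim\varepsilon$. By Lemma 1(a) and (b), $\|x_1-h_{\theta^*}\|_1\lesssim\varepsilon$.

So (6) holds with $\Delta\asymp\varepsilon$ and $r$ a large multiple of $\varepsilon^{2/(d+1)}$. Thus $s\gtrsim\varepsilon^{-2\gamma}$. This completes the lower bounds of Theorem 2. ∎

## C Proof for the Upper Bounds

We use the following theorem of Birman and Solomjak [11]. On a fixed cube in $\mathbb R^d$, for real $k>d/2$ and $0<\eta\le1$, the unit ball of the Sobolev space $H^k=W_2^k$ is covered by $2^{O(\eta^{-d/k})}$ sup-norm balls of radius $\eta$. We need only $k=(d+1)/2$, for which $d/k=2\gamma$.

### C.1 Proof for Lemma 3

We first show that
$$\|\Phi_f\|_{H^{(d+1)/2}(\mathcal B)}\lesssim1\qquad(f\in\mathcal F).\tag{8}$$
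Fix a coordinate $i$, extend $f$ by zero, and let $\chi(v)=\min(1,(v+1)_+)$. Put
$$G_0(w,v)=a_i(w)\chi(v)\int_v^\infty f(w,v')\,dv',\qquad G(w,v)=\sum_{j=0}^d(-1)^j\binom dj G_0(w,v-10j).$$
Then $G=G_0$ for $v\in[0,3]$. So $\varphi(\theta)=\int_WG(w,\theta\cdot a(w))\,dw$ agrees on $\mathcal B$ with coordinate $i$ of $\Phi_f$.

The functions $G(w,\cdot)$ are uniformly Lipschitz and have a common bounded support. Their Fourier transforms equal $(1-e^{-10\mathrm i\omega})^d\hat G_0(w,\omega)$. Hence
$$|\hat G(w,\omega)|\lesssim|\omega|^d,\qquad\int(1+\omega^2)|\hat G(w,\omega)|^2d\omega\lesssim1 .$$
Fourier inversion and the substitution $\zeta=\omega a(w)$ give $\varphi(\theta)=\int\psi(\zeta)e^{\mathrm i\theta\cdot\zeta}d\zeta$. Here $\psi(\omega a(w))=\hat G(w,\omega)/(2\pi|\omega|^{d-1})$, and $\psi=0$ elsewhere. Therefore
$$\int(1+|\zeta|^2)^{\frac{d+1}2}|\psi|^2d\zeta\lesssim\int_W\int_{\mathbb R}(1+\omega^2)^{\frac{d+1}2}|\omega|^{1-d}|\hat G|^2\,d\omega\,dw\lesssim1 .$$
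The last step uses the first bound on $\hat G$ for $|\omega|\le1$ and the second for $|\omega|>1$. This proves (8).

By [11], the maps $\Phi_f$ are covered by $2^{O(\eta^{-2\gamma})}$ balls of radius $\eta/2$. Choose one density for each ball that contains such a map. ∎

### C.2 Proof for Lemma 4

For a square $S\subset\mathcal B$, put
$$\mathcal E(S)=\int_S\int_S\frac{|\nabla\Phi^0(\theta)-\nabla\Phi^0(\theta')|^2}{|\theta-\theta'|^3}\,d\theta\,d\theta' .$$
This quantity is superadditive, and $\mathcal E(\mathcal B)\lesssim1$ by (8). Each tile $Q$ contains $\Omega(\delta^{-1/2})$ grid squares of side $\rho$ with disjoint interiors. Let $S_Q$ be one that minimizes $\mathcal E$. Then $\sum_Q\mathcal E(S_Q)\lesssim\sqrt\delta$.

Rescale $S_Q$ to the unit square, which multiplies $\mathcal E$ by $\rho$. Subtract from $\Phi^0$ the affine map with the same mean and mean gradient. The double integral bounds the variance of the gradient. So, by the Poincaré inequality, the remainder has $H^{3/2}$ norm
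$$A_Q\lesssim\sqrt{\rho\,\mathcal E(S_Q)} .$$

Put $n_Q=1+\lfloor A_Q/\delta\rfloor$. Given $n_Q$, theorem [11] encodes the remainder to accuracy $\delta/2$ with $O(n_Q^{4/3})=O(1+A_Q^2/\delta^2)$ bits. Summed over the $O(1/\delta)$ tiles, this is
$$O(\delta^{-1}+\rho\,\delta^{1/2}\delta^{-2})=O(\delta^{-1}).$$
The position of $S_Q$, the integer $n_Q$, and the affine map rounded to accuracy $\delta/2$ take another $O(\log(1/\delta))$ bits per tile. ∎

### C.3 Analysis of re-solving

Since $\sqrt\varepsilon\le\tau\le\min(1,\sqrt\varepsilon+1/T)$, we have
$$\varepsilon\le\delta\le\sqrt\varepsilon,\qquad\delta^{-1}\le\varepsilon^{-1/2}+(\varepsilon T)^{-1},\qquad\delta^{3/4}\le\eta_0\le\varepsilon^{3/8}.\tag{9}$$
Also $\eta_0\le2\eta_1$. So in both algorithms every $\hat F_j$ has accuracy $\eta_j$ or better.

**Lemma 8.** *Let the campaign be regular and $\varepsilon$ sufficiently small. Every pair $(\theta^j,\hat y^j)$ computed by either algorithm satisfies*
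$$\hat y^j\in P,\qquad|\theta^j-\theta^*|\lesssim\eta_j,\qquad\theta^*\cdot(y^*-\hat y^j)\lesssim\varepsilon .$$

*Proof.* Put $\theta^{J+1}=\theta^*$ and $\hat y^{J+1}=y^*$. We show by downward induction that $\hat y^j$ maximizes $\theta^j\cdot y$ over $P$ and that $|\theta^j-\theta^{j+1}|\lesssim\eta_j$. Consider the residual
$$e_j=\Big|Y_j+\sum_{i\le j}\ell_i\hat\Phi^i(\theta^{j+1})-\hat y^{j+1}\Big| .$$
For $j=J$ we have $e_J\le\sum_i\ell_i\eta_i\lesssim\sqrt\varepsilon=u_J\eta_J$. For $j<J$, the residual is the prediction error of the block just completed, so $e_j\le\ell_{j+1}\eta_{j+1}\le u_j\eta_j$.

Apply Lemma 2 at $\theta^{j+1}$, with density $\sum_{i\le j}\ell_i\hat F_i/u_j$, set $(P-Y_j)/u_j$, and maximizer $(\hat y^{j+1}-Y_j)/u_j$. Its distance hypothesis holds because $\theta^*\in\mathcal B_0$ and $\sum_{i\ge j}\eta_i\lesssim\eta_j\le\varepsilon^{3/8}$. It gives the maximizing property and
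$$|\theta^j-\theta^{j+1}|\le\frac{2e_j}{\mu u_j}\lesssim\eta_j .$$
This completes the induction. Summing gives $|\theta^j-\theta^*|\lesssim\eta_j$, and Lemma 1(a) gives $|\hat y^j-\hat y^{j+1}|\lesssim u_j\eta_j$.

Finally, the maximizing property gives $\theta^i\cdot(\hat y^{i+1}-\hat y^i)\le0$. Hence
$$\theta^*\cdot(y^*-\hat y^j)\le\sum_{i=j}^J(\theta^*-\theta^i)\cdot(\hat y^{i+1}-\hat y^i)\lesssim\sum_iu_i\eta_i^2=\varepsilon\sum_i\sqrt{u_i}\lesssim\varepsilon .\qquad∎$$

### C.4 Algorithm 1

The final totals satisfy $|y-\hat y^0|\le\tau\delta=\varepsilon$. By (1) and Lemmas 1(c) and 8,
$$\mathrm{OPT}-V\lesssim\varepsilon+\sum_j\ell_j\eta_j^2\lesssim\varepsilon .$$
By Lemma 3 and (9), the model size is at most a constant times
$$\sum_j\eta_j^{-2\gamma}+\delta^{-2\gamma}=\varepsilon^{-\gamma}\sum_ju_j^{\gamma/2}+\delta^{-2\gamma}\lesssim\varepsilon^{-\gamma}+(\varepsilon T)^{-2\gamma}.$$
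Each $\theta^j$ is the unique minimizer, on a compact set, of a function jointly continuous in $\theta$, $Y_j$ and the campaign parameters. So the scheme is continuous. Dividing $\varepsilon$ by a constant proves the upper bound of Theorem 2, and that of Theorem 1 for $d\ge3$.

### C.5 Algorithm 2

The equation in step 3 is
$$\hat\Phi^1(\vartheta^1)=\hat\Phi^1(\theta^1)+\hat\Phi^0(\theta^1)-\Psi_Q(z).$$
Since $\theta^1$ and $z$ lie in the same tile, $|\hat\Phi^0(\theta^1)-\Psi_Q(z)|\lesssim\sqrt\delta$. For small $\varepsilon$, both points are at distance at least $\lambda/2$ from $\partial\mathcal B$. By Lemma 2, $\vartheta^1$ exists and $|\vartheta^1-\theta^1|\lesssim\sqrt\delta$.

After block 1, the remaining target is
$$y'=(\hat y^1-Y_0)/\tau=\Psi_Q(z)+\hat\Phi^1(\vartheta^1)-\Phi^1(\vartheta^1).$$
Thus $|y'-\Phi^0(z)|\le\delta+\delta^{3/4}/2\le\delta^{3/4}$. By Lemma 2, $y'=\Phi^0(\vartheta)$ for some $\vartheta$ within $2\delta^{3/4}/\mu=\rho/2$ of $z$. This point lies in $S_Q$ and is a valid choice in step 4.

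Any valid choice has $|\Phi^0(\vartheta^0)-y'|\le2\delta$, so $|y-\hat y^1|\le2\tau\delta=2\varepsilon$.

Both $\vartheta^1$ and $\vartheta^0$ are within $O(\eta_1+\sqrt\delta)$ of $\theta^*$. By (1) and Lemmas 1(c) and 8,
$$\mathrm{OPT}-V\lesssim\varepsilon+\sum_{j\ge2}\ell_j\eta_j^2+\tau(\eta_1^2+\delta)\lesssim\varepsilon .$$
By Lemmas 3 and 4 and (9), the model size is at most a constant times
$$\varepsilon^{-2/3}+(\delta^{3/4})^{-4/3}+\delta^{-1}\log(1/\delta)\lesssim\varepsilon^{-2/3}+\frac{\log(1/\varepsilon)}{\varepsilon T}.$$
Dividing $\varepsilon$ by a constant completes the proof of Theorem 1. ∎
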